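# MULTIPLIER RULES FOR THE SEMIVECTORIAL BILEVEL OPTIMIZATION PROBLEM AT DEGENERATE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the optimistic bilevel problem with a smooth convex multiobjective lower level in finite dimensions. For a linear lower level, Bonnel obtained a multiplier rule under four regularity hypotheses. We replace them by one weaker directional condition, which can hold when the lower level optimality system is not metrically subregular. At any prescribed point, however degenerate, this condition holds in every direction that moves the leader's variable, for almost all values of the derivatives of the data in that variable. For these values and a linear lower level, we obtain the exact contingent cone of the feasible set and a multiplier rule equivalent to B-stationarity. We also show that, for almost all derivatives, the multiplier attached to efficiency vanishes when the follower's multipliers are not unique up to scaling and the leader has enough variables. The dimension bounds cannot be lowered in general.

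**Key words:** *bilevel optimization, multiobjective optimization, parameterized linear programming, contingent cone, degeneracy*

**Mathematics Subject Classification:** *90C29, 90C31, 90C33, 90C46*

## 1 Introduction

Bilevel problems model decisions taken in two stages. A leader chooses $x$, and a follower answers by solving a problem in which $x$ is a parameter. A follower with several criteria has a whole set of efficient answers. We consider the optimistic case, where the leader may select among them. This gives the semivectorial problem [4, 5]

$$(\mathrm{BL}_\sigma)\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad G_i(x,y)\le0\ (i\in I'),\quad y\text{ is }\sigma\text{-efficient for }(\mathrm{LL})(x),$$

$$(\mathrm{LL})(x)\qquad \underset{y}{\mathrm{MINIMIZE}}\ F(x,y)\quad\text{s.t.}\quad G_i(x,y)\le0\ (i\in I),\quad G_i(x,y)=0\ (i\in E).$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^q$, and $F$ takes values in $\mathbb R^r$, ordered by $\mathbb R^r_+$. The index sets are finite and the lower level is convex. The symbol $\sigma\in\{\mathrm p,\mathrm e,\mathrm w\}$ stands for proper, ordinary or weak efficiency. Optimization over an efficient set and the scalar bilevel problem with a convex lower level are particular cases.

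The main result of Bonnel [4, Theorem 7] concerns the problem

$$(\mathrm{BLL})\qquad \min_{x,y} f(x,y)\quad\text{s.t.}\quad y\text{ is efficient for }\ \mathrm{MINIMIZE}\,\{C(x)y\mid A(x)y=b(x),\ y\ge0\},$$

with $C^1$ data. It provides multipliers at a minimizer $(x_0,y_0)$ under four hypotheses. The matrix $A(x)$ has full row rank, and all feasible bases are nondegenerate. The point $y_0$ is relatively interior to the solution set for some weight $\lambda_0>0$. Finally, a matrix built from the simplex tableau has full rank [4, (28)].

Later optimality conditions use value functions under calmness assumptions [6, 13], or coderivatives [19]. Treating the weights as upper level variables can create artificial local minimizers [3, 7]. Derivatives of the efficient solution map have been computed under injectivity or error bound assumptions [2, 15]. One can also apply the theory of complementarity constraints to the follower's optimality system. Its usual first order criteria exclude abnormal multipliers, either altogether [18] or direction by direction [8].

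The closest works with nonunique multipliers are [9, 10]. Gfrerer and Mordukhovich [9] differentiate the normal cone mapping of parametric constraints under Robinson stability. Gfrerer and Ye [10] give sharp optimality conditions for lower level constraints independent of $x$, under assumptions that they verify through metric subregularity.

We prove the following results, with no constraint qualification on the follower.

- *A weaker qualification* (Theorems 1, 3 and 6). A linearized direction is tangent to the feasible set unless it has a singular multiplier. This is an abnormal multiplier of the kind used in [8, 18] which satisfies an additional family of inequalities. Example 1 is covered although Bonnel's rank condition fails at every weight and metric subregularity fails at the relevant one.
- *Exactness* (Theorems 2 and 5). Fix any feasible point. For almost all values of the $x$-derivatives of the data there, no direction that moves $x$ has a singular multiplier. For (BLL) and these values, we get the whole contingent cone and a rule equivalent to B-stationarity, with none of the four hypotheses.
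- *Disappearance of the efficiency multiplier* (Theorems 4 and 7). Suppose that the follower's multipliers span at least a plane and that $n$ exceeds an explicit bound. For almost all derivatives, B-stationarity is then a single linear system, with no weights and no second derivatives. In Bonnel's setting we prove a finer alternative.

The words "almost all" always refer to a prescribed point, and Example 2 shows that the exceptional set cannot be removed. For a nonlinear follower, our formula for the contingent cone is exact only in directions that move $x$.

Several ideas have antecedents. The rescaling in Theorem 1 is in the spirit of 2-regularity [1], and direction-dependent multipliers appear in [9, 10]. Transversality was applied to complementarity constraints in [17], with perturbations that destroy the degeneracy, whereas ours preserve it. Theorem 4 is an analogue of the fact that a variety of matrices of bounded rank has no nonzero regular normal at a matrix of smaller rank [16].

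## 2 Preliminaries

Let $z_0=(x_0,y_0)$ be feasible for $(\mathrm{BL}_\sigma)$. We assume throughout that:

- the functions $F_j(x,\cdot)$ and $G_i(x,\cdot)$, $i\in I$, are convex and differentiable, and $G_i(x,\cdot)$ is affine for $i\in E$;
- all $G_i$, as well as $\nabla_yF$ and $\nabla_yG_i$ for $i\in I\cup E$, are $C^1$ near $z_0$;
- $f$ is differentiable at $z_0$.

Derivatives written without an argument are taken at $z_0$. Inequalities inactive at $z_0$ stay inactive nearby and carry zero multipliers, so we omit them from $I$ and $I'$. Thus $G=(G_i)_{i\in M}$, where $M=I\cup I'\cup E$, vanishes at $z_0$.

A feasible $y$ is weakly efficient iff it minimizes $\langle\lambda,F(x,\cdot)\rangle$ on the follower's feasible set for some nonzero $\lambda\ge0$. It is properly efficient iff this holds for some $\lambda>0$ [4, Theorem 1]. The feasible sets of the three bilevel problems satisfy $\mathcal F_{\rm p}\subseteq\mathcal F_{\rm e}\subseteq\mathcal F_{\rm w}$.

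The *contingent cone* $T_\sigma$ is the closed cone of limits $h=(d,\eta)\in\mathbb R^n\times\mathbb R^q$ of sequences $h_m$ with $z_0+t_mh_m\in\mathcal F_\sigma$ and $t_m\downarrow0$. The point $z_0$ is *B-stationary* if $\langle\nabla f,h\rangle\ge0$ on $T_\sigma$. Every local minimizer is B-stationary.

For $\omega=(\lambda,u)\in\mathbb R^r\times\mathbb R^{I\cup E}$ put

$$\ell(z,\omega)=\sum_j\lambda_j\nabla_yF_j(z)+\sum_{i\in I\cup E}u_i\nabla_yG_i(z),\qquad \ell_0=\ell(z_0,\cdot),\qquad H(\omega)=\nabla_z\ell(z_0,\omega).$$

For $J\subseteq I$ define the polyhedral cones

$$\begin{aligned}
K_J&=\{\omega\mid\lambda\ge0,\ u_J\ge0,\ u_{I\setminus J}=0\},\qquad W_J=K_J\cap\ker\ell_0,\\
Q_J&=\{s\in\mathbb R^M\mid s_i=0\text{ for }i\in J\cup E,\ s_i\le0\text{ otherwise}\},\\
U_J&=\{\rho\in\mathbb R^M\mid\rho_i\ge0\text{ for }i\notin J\cup E\},\\
V_J&=\{\mu\in\mathbb R^q\mid\nabla_yF\mu\le0,\ \nabla_yG_J\,\mu\le0,\ \nabla_yG_E\,\mu=0\}.
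\end{aligned}$$

The cones $U_J$ and $V_J$ are the negative polars of $Q_J$ and $\ell_0(K_J)$. The nonzero elements of $W:=W_I$ are the follower's Fritz John multipliers. Let

$$Z(\omega)=\{\mu\mid\lambda_j\nabla_yF_j\,\mu=0\ \forall j,\quad u_i\nabla_yG_i\,\mu=0\ \forall i\in I,\quad\nabla_yG_E\,\mu=0\}.$$

If $\omega\in W_J$ and $\mu\in V_J$, then $0=\langle\mu,\ell_0(\omega)\rangle$ is a sum of nonpositive terms. Hence

$$V_J\subseteq Z(\omega)\qquad\text{for all }\omega\in W_J.\tag{1}$$

**Lemma 1.** *Let $z$ be close to $z_0$. If $z\in\mathcal F_{\rm w}$, there are $J\subseteq I$ and $\omega\in K_J\setminus\{0\}$ with $G(z)\in Q_J$ and $\ell(z,\omega)=0$. Conversely, if these relations hold with $\lambda>0$, then $z\in\mathcal F_{\rm p}$.*

*Proof.* Apply the Fritz John theorem to the scalarized problem. For the converse, the Karush–Kuhn–Tucker conditions are sufficient in convex programming. □

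Fix a set $N\subseteq M$, possibly empty, such that the vectors $\nabla_yG_i$, $i\in N$, are linearly independent. These are constraints that we do not wish to perturb, such as sign constraints. Put

$$\theta=\big((\nabla_x\nabla_yF_j)_{j\le r},\ (\nabla_xG_i)_{i\in M\setminus N},\ (\nabla_x\nabla_yG_i)_{i\in(I\cup E)\setminus N}\big),$$

and hold fixed all other derivatives entering $\nabla G$, $\ell_0$ and $H$. Any value of $\theta$ can be reached by adding terms that are linear in $x-x_0$ and affine in $y$. Such terms preserve convexity and leave $(\mathrm{LL})(x_0)$ and the cones above unchanged.

A statement holds *for almost all $\theta$* if it holds for all data whose $\theta$ lies outside the zero set of some nonzero polynomial. This polynomial depends only on the fixed derivatives. The independence assumption gives

$$\omega\in\ker\ell_0\setminus\{0\}\ \Longrightarrow\ \omega\text{ has a nonzero entry other than the }u_i,\ i\in N.\tag{2}$$

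We use two classical theorems.

*Transversality* [11, Chapter 2]. Let $(\theta,\xi)\mapsto\Psi_\theta(\xi)$ be a smooth submersion into a Euclidean space, and let $S$ be a subspace. For $\theta$ outside a null set, $\operatorname{range}D\Psi_\theta(\xi)+S$ is the whole space whenever $\Psi_\theta(\xi)\in S$. In our applications the exceptional set is semialgebraic, so it lies in the zero set of a nonzero polynomial.

*Bertini's theorem* [14, Theorem 3.3.1]. The intersection of an irreducible complex projective variety with $v$ general hyperplanes is irreducible, provided that $v$ is smaller than its dimension.

## 3 Optimality Conditions

### 3.1 Some Results about the Contingent Cone

A *branch* is a pair $(J,\omega)$ with $J\subseteq I$ and $\omega\in W_J\setminus\{0\}$. Its linearized cone is

$$L_J(\omega)=\{h\mid\nabla G\,h\in Q_J,\ -H(\omega)h\in\ell_0(K_J)\}.$$

The second condition means that $\langle\mu,H(\omega)h\rangle\ge0$ for all $\mu\in V_J$. Let $L$ be the union of these cones. A branch is *moving* if $L_J(\omega)$ contains some $(d,\eta)$ with $d\neq0$.

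We call $(\omega,h,\omega')$ a *linearized triple* if, for some $J\subseteq I$,

$$\omega\in W_J\setminus\{0\},\qquad\omega'\in K_J,\qquad\nabla G\,h\in Q_J,\qquad H(\omega)h+\ell_0(\omega')=0.\tag{3}$$

A *singular multiplier* of the triple is a pair $(\rho,\mu)\neq0$ such that, for some $J$ satisfying (3),

- **(S1)** $\rho\in U_J$, $\mu\in V_J$ and $\nabla G^T\rho=H(\omega)^T\mu$;
- **(S2)** $\rho_i=0$ for $i\in I\setminus J$, and for each $i\in J$ either $\rho_i\ge0$ or $\nabla_yG_i\,\mu=0$;
- **(S3)** $\langle\mu,H(\tilde\omega)h\rangle\le0$ for all $\tilde\omega\in W_J$.

The triple is *regular* if it has no singular multiplier.

Conditions (S1) and (S2) make $(\rho,\mu)$ an abnormal multiplier, in the sense of [8, 18], for the follower's optimality system in the variables $(z,\omega)$. The additional condition (S3) involves all the Fritz John multipliers in $W_J$.

**Theorem 1.** (a) *We have $T_{\rm w}\subseteq L$.*

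(b) *If $(\omega,h,\omega')$ is a regular triple, then $h\in T_{\rm p}$.*

*Proof.* (a) Let $z_m=z_0+t_mh_m\in\mathcal F_{\rm w}$ with $h_m\to h$ and $t_m\downarrow0$. Take $J_m$ and $\omega_m$ from Lemma 1, with $\|\omega_m\|=1$. Along a subsequence, $J_m=J$ and $\omega_m\to\omega\in W_J\setminus\{0\}$. Then $\nabla G\,h\in Q_J$ and

$$0=\ell(z_m,\omega_m)=\ell_0(\omega_m)+t_m\big(H(\omega)h+o(1)\big).$$

Since $\ell_0(K_J)$ is a closed cone, it contains $-H(\omega)h$.

(b) Let $\iota=((1,\dots,1),0)\in K_\emptyset$. For $\zeta=(\xi,s,\alpha,\beta)$ with $\alpha\in\ker\ell_0$, and for $t>0$, define

$$\begin{aligned}
\Phi_t(\zeta)&=\big(t^{-1}G(z_0+t\xi)-s,\ \ t^{-1}\ell(z_0+t\xi,\ \alpha+t\beta+t^2\iota)\big),\\
\Phi_0(\zeta)&=\big(\nabla G\,\xi-s,\ \ H(\alpha)\xi+\ell_0(\beta)\big).
\end{aligned}$$

Recall that $G(z_0)=0$, that $\ell_0(\alpha)=0$, and that $\ell$ is linear in its second argument. Hence $\Phi_t\to\Phi_0$, together with first derivatives, uniformly on bounded sets.

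Put $\mathcal K_J=\mathbb R^{n+q}\times Q_J\times W_J\times K_J$ and $\mathcal K=\bigcup_J\mathcal K_J$. The point $\zeta_0=(h,\nabla G\,h,\omega,\omega')$ belongs to $\mathcal K$, and $\Phi_0(\zeta_0)=0$. Let $\zeta_t=(\xi_t,s_t,\alpha_t,\beta_t)$ minimize

$$\|\Phi_t(\zeta)\|+\|\zeta-\zeta_0\|^2\qquad\text{over }\ \zeta\in\mathcal K,\ \ \|\zeta-\zeta_0\|\le1.$$

Then $\|\zeta_t-\zeta_0\|^2\le\|\Phi_t(\zeta_0)\|\to0$.

Suppose that $\Phi_t(\zeta_t)\ne0$ along a sequence $t\downarrow0$. Passing to a subsequence, we may assume that $\Phi_t(\zeta_t)/\|\Phi_t(\zeta_t)\|\to(\rho,-\mu)\neq0$ and that the sets

$$J=\{i\in I\mid s_{t,i}=0\},\quad J_\alpha=\{i\in I\mid\alpha_{t,i}>0\},\quad J_\beta=\{i\in I\mid\beta_{t,i}>0\}$$

are constant. Here $\alpha_{t,i}$ and $\beta_{t,i}$ are the entries in the position of $u_i$. With $J_1=J_\alpha\cup J_\beta$, we have $J_1\subseteq J$ and $\zeta_t\in\mathcal K_J\cap\mathcal K_{J_1}$. Thus $\zeta_0\in\mathcal K_J$, so $J$ satisfies (3).

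Let $(\xi,s,\alpha,\beta)$ be a feasible direction of $\mathcal K$ at every $\zeta_t$ of the sequence. Minimality gives, in the limit,

$$\langle\rho,\nabla G\,\xi-s\rangle-\langle\mu,H(\omega)\xi+H(\alpha)h+\ell_0(\beta)\rangle\ge0.$$

We vary one component at a time.

- An arbitrary $\xi$ gives $\nabla G^T\rho=H(\omega)^T\mu$.
- Taking $\beta\in K_J$ gives $\mu\in V_J$, and taking $\alpha\in W_J$ gives (S3).
- Taking $s\in Q_{J_1}$ gives $\rho\in U_{J_1}\subseteq U_J$.
- For $i\in I\setminus J$ we may increase $s_i$, so $\rho_i=0$.
- For $i\in J_\beta$ we may decrease $\beta_i$, so $\nabla_yG_i\,\mu=0$. For $i\in J_\alpha$ the same equality follows from (1) applied to $\alpha_t$.

Hence $(\rho,\mu)$ is a singular multiplier, a contradiction.

Therefore $\Phi_t(\zeta_t)=0$ for all small $t$. Lemma 1 applies to $z_0+t\xi_t$ and $\alpha_t+t\beta_t+t^2\iota$, whose weight is positive. Thus $z_0+t\xi_t\in\mathcal F_{\rm p}$, and $\xi_t\to h$. □

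**Theorem 2.** *For almost all $\theta$, every linearized triple with $d\ne0$ is regular. For these $\theta$, the cones $T_{\rm p}$, $T_{\rm e}$, $T_{\rm w}$ and $L$ have the same elements with $d\neq0$.*

*Proof.* Put $\Psi_\theta(h,\omega)=(\nabla G\,h,H(\omega)h)$ and $\mathcal Q_J=Q_J\times(-\ell_0(K_J))$. Fix $J$, a face $W'$ of $W_J$ and a face $\mathcal Q'$ of $\mathcal Q_J$. Let $(h,\omega)$ range over the manifold defined by $d\ne0$ and $\omega\in\operatorname{span}W'\setminus\{0\}$.

The map $(\theta,h,\omega)\mapsto\Psi_\theta(h,\omega)$ is a submersion. Indeed, we can prescribe the increments of $\nabla G_i\,h$, $i\in N$, by varying $\eta$. Since $d\ne0$, we can then prescribe those with $i\notin N$ by varying $\nabla_xG_i$. Finally, by (2), we can prescribe the increment of $H(\omega)h$ by varying one mixed derivative. No step affects the components already adjusted.

Hence, for almost all $\theta$, the map $\Psi_\theta$ is transversal to $\operatorname{span}\mathcal Q'$ for each of the finitely many choices of $(J,W',\mathcal Q')$.

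Fix such a $\theta$. Let $(\rho,\mu)$ satisfy (S1) and (S3) for a triple with $d\ne0$ and a set $J$ as in (3). Choose the faces whose relative interiors contain $\omega$ and $\Psi_\theta(h,\omega)$. By (S1), the linear form $\nu=(-\rho,\mu)$ is nonnegative on $\mathcal Q_J$ and vanishes at $\Psi_\theta(h,\omega)$. So it vanishes on $\operatorname{span}\mathcal Q'$.

The form $\tilde\omega\mapsto\langle\mu,H(\tilde\omega)h\rangle$ is nonpositive on $W'$ by (S3), and nonnegative at $\omega$ because $h\in L_J(\omega)$. So it vanishes on $\operatorname{span}W'$. Together with (S1), this shows that $\nu$ annihilates the range of $D\Psi_\theta(h,\omega)$. Transversality gives $\nu=0$. The last assertion follows from Theorem 1. □

### 3.2 Consequences for the Bilevel Problem $(\mathrm{BL}_\sigma)$

For a branch $(J,\omega)$ consider the multiplier rule

$$\exists(\rho,\mu)\in U_J\times V_J:\qquad\nabla f+\nabla G^T\rho-H(\omega)^T\mu=0.\tag{4}$$

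By Farkas' lemma, (4) holds iff $\langle\nabla f,h\rangle\ge0$ on $L_J(\omega)$. We call $\mu$ the *efficiency multiplier*.

**Theorem 3.** *Let $z_0$ be B-stationary for $(\mathrm{BL}_\sigma)$, with $\sigma\in\{\mathrm p,\mathrm e,\mathrm w\}$.*

(a) *Every linearized triple with $\langle\nabla f,h\rangle<0$ has a singular multiplier. In particular, (4) holds for every branch such that the directions of regular triples are dense in $L_J(\omega)$.*

(b) *For almost all $\theta$, (4) holds for every moving branch, including those whose weight $\lambda$ has zero entries.*

*Proof.* Part (a) follows from Theorem 1(b) and $T_{\rm p}\subseteq T_\sigma$. In a moving branch, the directions with $d\ne0$ are dense in the convex cone $L_J(\omega)$. So (b) follows from (a) and Theorem 2. □

When $\dim W\ge2$, this is an infinite family of conditions. We now show that it can collapse to a single one. Put

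$$\Gamma(\omega)(\rho,\mu)=\nabla G^T\rho-H(\omega)^T\mu,\qquad I^+=\{i\in I\mid u_i>0\text{ for all }\omega\in W\setminus\{0\}\},$$

and consider the following conditions.

- **(C1)** There are linearly independent $\omega^0,\omega^1\in W$ such that $\Gamma(\omega^1)$ and all the maps $\Gamma(\omega^0+t\omega^1)$, $t\in\mathbb C$, are injective on the complexification of $\mathbb R^M\times Z(\omega^0)$.
- **(C2)** For each $i\in I\setminus I^+$ there is $\omega\in W\setminus\{0\}$ with $u_i=0$ such that $\Gamma(\omega)$ is injective on $\mathbb R^M\times Z(\omega)$.

**Theorem 4.** *Under* (C1) *and* (C2)*, the point $z_0$ is B-stationary for $(\mathrm{BL}_\sigma)$ if and only if*

$$\exists\rho\in\mathbb R^M:\qquad\nabla f+\nabla G^T\rho=0,\qquad\rho_i\ge0\ \text{ for all }i\in I'\cup(I\setminus I^+).\tag{5}$$

*Put $a=|M|-\operatorname{rank}\nabla_yG$ and $\bar v=\max\{\dim Z(\omega)\mid\omega\in W\setminus\{0\}\}\le q$. If $\dim W\ge2$ and $n>a+\bar v$, then* (C1) *and* (C2) *hold for almost all $\theta$.*

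*Proof.* Every branch has $J\supseteq I^+$. Thus (5) gives (4) with $\mu=0$ for every branch, and $z_0$ is B-stationary by Theorem 1(a).

Conversely, let $z_0$ be B-stationary. If $\omega\in W\setminus\{0\}$ and $\Gamma(\omega)$ is injective on $\mathbb R^M\times Z(\omega)$, then by (1) all triples with first entry $\omega$ are regular. So (4) holds for every branch $(J,\omega)$.

For real $t\ge0$ we have $Z(\omega^0+t\omega^1)\subseteq Z(\omega^0)$. By (C1), the equation

$$\Gamma(\omega^0+t\omega^1)(\rho(t),\mu(t))=-\nabla f\tag{6}$$

therefore has a unique solution in $\mathbb R^M\times Z(\omega^0)$, and $\rho(t)\in U_I$. By Cramer's rule, for small $t\ge0$ this solution is a rational function of $t$, which then satisfies (6) identically.

At a pole $t_0\in\mathbb C$, the leading Laurent coefficient would be a nonzero element of $\ker\Gamma(\omega^0+t_0\omega^1)$. Hence $\mu(t)$ is a polynomial. Suppose it is nonzero, with leading coefficient $\mu^*$. Reduce (6) modulo the range of $\nabla G^T$ and take the term of highest degree. This shows that $H(\omega^1)^T\mu^*$ lies in that range, contrary to the injectivity of $\Gamma(\omega^1)$. Thus $\mu(0)=0$ and $\nabla f+\nabla G^T\rho(0)=0$.

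Now let $i\in I\setminus I^+$ and take $\omega$ from (C2). The rule (4) holds for the branch $(I\setminus\{i\},\omega)$. By injectivity its multipliers are $(\rho(0),0)$, so $\rho_i(0)\ge0$. This proves (5).

For the last assertion, fix any independent $\omega^0,\omega^1\in W$, and allow $\theta$ to be complex. Consider the equation $\Gamma(\omega^0+t\omega^1)(\rho,\mu)=0$ with $\mu\in Z(\omega^0)_{\mathbb C}$. Its $y$-block does not involve $\theta$, and for each $t$ it has a solution space of dimension at most $a+\bar v$. So the pairs $(t,[\rho:\mu])$ solving the $y$-block form an algebraic set of dimension at most $a+\bar v$.

For each such pair, the $x$-block is an affine function of $\theta$ onto $\mathbb C^n$. If $\mu\neq0$, this follows from (2), which also holds for complex $\omega$. If $\mu=0$, then $\nabla_yG^T\rho=0$, so $\rho$ has a nonzero entry outside $N$.

Consequently, the $\theta$ for which a nonzero solution exists lie in an algebraic set of codimension at least $n-a-\bar v>0$. The same count, without the parameter $t$, applies to $\Gamma(\omega^1)$ and to one fixed choice of $\omega$ for each index in (C2). The real points of these proper algebraic sets lie in the zero set of a nonzero real polynomial. □

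Condition (5) is the Karush–Kuhn–Tucker system of the problem obtained by forgetting efficiency and turning the constraints in $I^+$ into equalities.

### 3.3 The Case of a Linear Multiobjective Lower Level

We turn to (BLL), with $C^1$ data and no rank assumption. The equalities are $A(x)y-b(x)=0$, and the active inequalities are $-y_i\le0$ for $i\in I=\{i\mid y_{0i}=0\}$. Efficient solutions are properly efficient [12].

We take $N=I$. Then $\theta$ corresponds, by a linear bijection, to the derivatives $(\nabla A,\nabla b,\nabla C)$ at $x_0$. Notice that $\ell$ does not depend on $y$. A branch is called *admissible* if it is moving or if $\lambda>0$.

**Theorem 5.** *For all data,*

$$T_{\rm e}\subseteq\bigcup\{L_J(\omega)\mid(J,\omega)\text{ admissible}\}.\tag{7}$$

*For almost all $(\nabla A,\nabla b,\nabla C)$, equality holds, and $z_0$ is B-stationary if and only if (4) holds for every admissible branch.*

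*Proof.* Let $z_m=z_0+t_mh_m\in\mathcal F_{\rm e}$ with $h_m\to h$ and $t_m\downarrow0$. Choose $J$ and $\omega_m\to\omega$ as in the proof of Theorem 1(a). By linear programming duality, we may take each $\omega_m$ with a positive weight. We have $h\in L_J(\omega)$.

If $x_m=x_0$ for infinitely many $m$, then $d=0$. For any such $m$, we have $\omega_m\in W_J$ and $H(\omega_m)h=0$. Thus $h\in L_J(\omega_m)$, and this branch is admissible.

Otherwise, put $\delta_m=\|x_m-x_0\|$ and assume that $(x_m-x_0)/\delta_m\to\bar d\ne0$. Since $G(x_0,\cdot)$ is affine,

$$G(z_m)=\nabla_yG\,(y_m-y_0)+\delta_m\big(\nabla_xG\,\bar d+o(1)\big).$$

The cone $Q_J+\operatorname{range}\nabla_yG$ is closed, so $\nabla G\,(\bar d,\bar\eta)\in Q_J$ for some $\bar\eta$. Since $\ell$ does not depend on $y$, we also have

$$0=\ell_0(\omega_m)+\delta_m\big(H(\omega)(\bar d,\bar\eta)+o(1)\big).$$

Hence $(\bar d,\bar\eta)\in L_J(\omega)$, and the branch $(J,\omega)$ is moving. This proves (7).

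For almost all $\theta$, the cone of each moving branch lies in $T_{\rm e}$, by Theorem 2 and the closedness of $T_{\rm e}$. Let $(J,\omega)$ be admissible and not moving, and let $h\in L_J(\omega)$. Then $d=0$, so $G(z_0+th)=t\nabla G\,h\in Q_J$ and $\ell(z_0+th,\omega)=0$. Lemma 1 gives $h\in T_{\rm e}$. The equivalence follows from Farkas' lemma. □

In particular, for almost all derivatives, a local minimizer has multipliers for every positive weight at which $y_0$ solves the scalarized problem.

We now compare with [4] in terms of the simplex tableau. Let $B$ be a basis of $A(x_0)$, with complement $\hat B$, and put

$$R(x)=C(x)_{\hat B}-C(x)_BA(x)_B^{-1}A(x)_{\hat B},\qquad P=\{i\in\hat B\mid y_{0i}>0\}.$$

From now on we assume

$$(\mathrm T)\qquad y_{0B}>0\quad\text{and}\quad\Lambda^+:=\{\lambda>0\mid\lambda^TR(x_0)_P=0,\ \lambda^TR(x_0)_I>0\}\neq\emptyset.$$

By [4, Lemma 2], Bonnel's first three hypotheses imply (T), with $\lambda_0\in\Lambda^+$. Define

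$$\Lambda=\ker R(x_0)_P^T,\qquad\mathcal V=\ker R(x_0)_P,\qquad k=\dim\Lambda,\qquad v=\dim\mathcal V,$$

$$\tau(d,\lambda,\mu)=\lambda^T\big(\nabla R(x_0)d\big)_P\,\mu\qquad(d\in\mathbb R^n,\ \lambda\in\Lambda,\ \mu\in\mathcal V).$$

Let $g(x,y_P)$ be the value of $f$ at the solution of $A(x)y=b(x)$ with $y_I=0$ and the given $y_P$. Its derivatives are taken at $(x_0,y_{0P})$.

Solving $\ell_0(\omega)=0$ gives $W=\{\omega(\lambda)\mid\lambda\in\operatorname{cl}\Lambda^+\}$, where $\omega(\lambda)$ has

$$u_E=-A(x_0)_B^{-T}C(x_0)_B^T\lambda,\qquad u_I=R(x_0)_I^T\lambda.$$

For $\mu\in\mathcal V$, define $\hat\mu(x)\in\ker A(x)$ by $\hat\mu(x)_P=\mu$ and $\hat\mu(x)_I=0$, and write $\hat\mu=\hat\mu(x_0)$. The vectors $\hat\mu$ belong to every $V_J$, and by (1) they make up $V_I$. Differentiating the identity $\lambda^TR(x)_P\,\mu=\langle\hat\mu(x),\ell(z,\omega(\lambda))\rangle$ at $z_0$ gives

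$$\langle\hat\mu,H(\omega(\lambda))h\rangle=\tau(d,\lambda,\mu).\tag{8}$$

Let $\lambda\in\Lambda^+$. The only branch containing $\omega(\lambda)$ has $J=I$. Its cone is defined by $\nabla G\,h=0$ and $\tau(d,\lambda,\cdot)=0$. The equation $\nabla G\,h=0$ leaves $d$ and $\eta_P$ free, so (4) becomes

$$\nabla_{y_P}g=0,\qquad\nabla_xg=\tau(\cdot,\lambda,\mu)\quad\text{for some }\mu\in\mathcal V.\tag{9}$$

Up to the sign of $\mu$, this is the conclusion [4, (47)–(49)] with the other multipliers eliminated.

The rows of $\nabla_yG$ are independent and $\ell$ does not depend on $y$, so (S1) forces $\rho=0$. The cone $\Lambda^+$ is open in $\Lambda$, so (S3) becomes $\tau(d,\cdot,\mu)=0$. Thus a triple $(\omega(\lambda),h,\omega')$ is regular iff

$$\mu\in\mathcal V,\quad\tau(\cdot,\lambda,\mu)=0,\quad\tau(d,\cdot,\mu)=0\quad\Longrightarrow\quad\mu=0.\tag{10}$$

**Theorem 6.** *Assume* (T)*, and let $z_0$ be B-stationary for* (BLL)*. Let $\lambda\in\Lambda^+$, and suppose that (10) holds for at least one $d$ with $\tau(d,\lambda,\cdot)=0$. Then (9) holds.*

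*Proof.* Condition (10) says that a matrix depending affinely on $d$ has full column rank. If this holds at one point of the subspace $\{d\mid\tau(d,\lambda,\cdot)=0\}$, it holds on a dense subset of it. Apply Theorem 3(a). □

Bonnel's rank condition [4, (28)] is exactly (10) with $d=0$. So Theorem 6 contains [4, Theorem 7]. That condition requires $n\ge v$, while (10) does not.

The next result applies when the weight is not unique. It covers many cases with $n\le v$, which Theorem 4 does not reach.

**Theorem 7.** *Assume* (T)*, $k\ge2$ and $n+k\ge v+3$. Fix $\nabla A$ and $\nabla b$. For almost all $\nabla C$, one of the following holds.*

(A) *Every feasible point near $z_0$ has $x=x_0$.*

(B) *For every $f$ for which $z_0$ is B-stationary, (9) holds with $\mu=0$; that is, $\nabla g=0$.*

*If $n>v$, then* (B) *holds for almost all $\nabla C$.*

*Proof.* The map $\nabla C\mapsto\tau$ is affine and onto, so we may treat $\tau$ as the parameter. Put

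$$\mathcal Z=\{([d],[\lambda])\in\mathbb P(\mathbb C^n)\times\mathbb P(\Lambda_{\mathbb C})\mid\tau(d,\lambda,\cdot)=0\}.$$

We claim that almost every $\tau$ has the following three properties.

1. For each face $\Lambda'$ of $\operatorname{cl}\Lambda^+$, zero is a regular value of $(d,\lambda)\mapsto\tau(d,\lambda,\cdot)$ on $(\mathbb R^n\setminus\{0\})\times(\operatorname{span}\Lambda'\setminus\{0\})$.
2. The set $\mathcal Z$ is irreducible.
3. No nonzero linear form in $d$ vanishes on $\mathcal Z$.

Property 1 follows from transversality. Property 2 follows from Bertini's theorem, because $\mathcal Z$ is cut by $v$ hyperplanes from the Segre variety, of dimension $n+k-2>v$.

For property 3, take a basis $d_1,\dots,d_n$ of $\mathbb C^n$ and pairwise nonproportional nonzero vectors $\lambda_1,\dots,\lambda_n\in\Lambda_{\mathbb C}$. This is possible since $k\ge2$. Put

$$S=\operatorname{span}\{d_j\otimes\lambda_j\mid j\le n\},\qquad S_j=d_j\otimes\Lambda_{\mathbb C}+\mathbb C^n\otimes\lambda_j.$$

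Then $\dim S_j=n+k-1$, and $S\cap S_j$ is the line through $d_j\otimes\lambda_j$. As $n+k-2\ge v$, a general linear map $\tau:\mathbb C^n\otimes\Lambda_{\mathbb C}\to\mathcal V_{\mathbb C}^*$ vanishing on $S$ maps each $S_j$ onto $\mathcal V^*_{\mathbb C}$.

By the implicit function theorem, every nearby $\tau$ has a zero close to each $(d_j,\lambda_j)$, and so has property 3. The set of complex $\tau$ with property 3 is constructible and has an interior point. It therefore contains a nonempty Zariski open set, which proves the claim.

Fix a real $\tau$ with these properties and suppose that (A) fails. The proof of Theorem 5 gives a moving branch $(J,\omega(\lambda))$. Since $\pm\hat\mu\in V_J$, relation (8) gives $\tau(d,\lambda,\cdot)=0$ for some $d\ne0$, with $\lambda\in\operatorname{cl}\Lambda^+\setminus\{0\}$.

Let $\Lambda'$ be the face whose relative interior contains $\lambda$, and take $\lambda_0\in\Lambda^+$. By property 1 and the implicit function theorem, for small $\varepsilon>0$ there are $d'\neq0$ and $\lambda'\in\Lambda'$ with $\tau(d',\lambda'+\varepsilon\lambda_0,\cdot)=0$. So there is a real zero with $d\ne0$ and $\lambda\in\Lambda^+$. If $n>v$, such a zero exists in any case, with $\lambda=\lambda_0$.

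By property 1 for the face $\operatorname{cl}\Lambda^+$, this zero and all nearby real zeros satisfy (10). Let $z_0$ be B-stationary. Theorem 6 gives $\nabla_{y_P}g=0$ and $\langle\nabla_xg,d\rangle=0$ at all these zeros.

Near such a zero, $\mathcal Z$ has a holomorphic parametrization that is real on real arguments. Hence $\langle\nabla_xg,d\rangle$ vanishes on a nonempty open subset of $\mathcal Z$. By property 2 it vanishes on all of $\mathcal Z$, and by property 3, $\nabla_xg=0$. □

We finish with three examples. In the first two, the follower minimizes $C(x)y$ over $[0,1]^r$, we take $x_0=0$, and $y_0$ is the centre of the cube. With the slack variables as basis, $R=C$ and $I=\emptyset$.

**Example 1.** Let $n=2$, $r\ge2$ and $C(x)=x_1\mathrm{Id}+x_2\Pi$, where $\Pi$ is the matrix of a cyclic permutation of order $r$. Then $k=v=r$. Write $\mathbf 1=(1,\dots,1)$. The zeros of $\tau$ with $d\ne0$ and $0\ne\lambda\ge0$ are given by $d_1+d_2=0$ and $\lambda\in\mathbb R_+\mathbf 1$.

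For $r\ge3$, Bonnel's rank condition fails at every weight, because $n<v$. For $r=2$, it holds only at weights where (9) puts no restriction on $\nabla_xg$.

The follower's optimality system is not metrically subregular at $\lambda=\mathbf 1$. Indeed, at $x=t(1,-1)$ and $\lambda=\mathbf 1+t(1,-1,0,\dots,0)$, the residual $C(x)^T\lambda$ is $O(t^2)$. The distance to the solution set is of order $t$.

Nevertheless (10) holds for $\lambda=\mathbf 1$ and $d=(1,-1)$, since its premises read $\langle\mathbf 1,\mu\rangle=0$ and $\Pi\mu=\mu$. Theorem 6 gives the necessary conditions

$$\nabla_yf=0,\qquad\partial f/\partial x_1=\partial f/\partial x_2.$$

They remain valid if any $C^1$ term of order $o(\|x\|)$ is added to $C$.

This example also shows that the dimension bounds cannot be lowered. Replace $C$ by any nearby linear map. By compactness and the inverse function theorem, the $x$ for which $C(x)^T\lambda=0$ has a nonzero solution $\lambda\ge0$ still form one line, and a positive solution exists along it. If $\gamma\ne0$ is orthogonal to this line, then $f=\langle\gamma,x\rangle$ has a local minimum at $z_0$. So (A), (B) and (5) all fail on an open set of derivatives. Here $n+k=v+2$, and for $r=2$ we also have $n=a+\bar v$.

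**Example 2.** Let $n=1$, $r=2$, $f=x$ and

$$C(x)=\begin{bmatrix}1+x&x\\-1&-x\end{bmatrix}.$$

Every point of the square is efficient for $x=0$. Since $\det C(x)=-x^2$, no interior point is efficient for $x\ne0$. Hence $z_0$ is a local minimizer. Here $\Lambda=\mathbb R(1,1)$, $\mathcal V=\mathbb R(0,1)$ and $\tau=0$, so (9) fails. The exceptional set in Theorems 3 and 5 is therefore needed, even for affine data.

**Example 3.** Let the follower minimize $(xy,y)$ over $y\in[0,1]$, and let $f=x^2-y$ and $z_0=(0,0)$. For every $\lambda>0$, the point $(z_0,\lambda)$ is a local minimizer of the problem in which the weight is an upper level variable. The hypotheses and the conclusion of [4, Theorem 7] hold as well.

Now take the branch with $J=\emptyset$, $\lambda=(1,0)$ and $u=0$. Its cone is $\{d\le0,\ \eta\ge0\}$. All its triples are regular, because $\Gamma(\omega)(\rho,\mu)=(-\mu,-\rho)$ is injective. The rule (4) requires $\partial f/\partial y\ge0$, so Theorem 3 rejects $z_0$. This is correct, since every $y\in[0,1]$ is efficient when $x<0$.
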